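# Linear regression decides when coarse graining helps optimal rotation-invariant learning of Gaussian single-index tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discarding weakly relevant features can lower the risk of optimally tuned ridge regression. We determine when such coarse graining helps the best *rotation-invariant* learner. This class includes ridge regression, dot-product kernel methods and fully connected networks trained by gradient descent from isotropic initialization. We assume Gaussian features whose covariance has finitely many distinct eigenvalues, each with multiplicity proportional to the sample size. The response depends on one Gaussian index through an arbitrary link with finite mutual information. For a linear response we obtain the optimal asymptotic risk as an explicit spectral integral. For every other link, away from first-order transitions, this linear risk curve determines the optimal risk through a scalar variational problem. Consequently, one scheme is at least as good as another for all such links if and only if it is at least as good for linear regression at every noise level. For isotropic features, a projection that keeps a fraction $q$ of the dimensions and a fraction $\eta$ of the signal never helps if $q\ge\eta^2$. Otherwise it stops helping at an accuracy that is the same for every link.

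---

Processing data cannot create information. With unlimited samples, a lossy representation is therefore never better than the original. With limited samples it can be. Nguyen, Schwab and Ngampruetikorn [1] demonstrated this in a solvable model. Deleting the low-signal features of isotropic Gaussian data lowers the risk of ridge regression, even under optimal regularization, whereas deleting random or high-signal features raises it. They left open whether these conclusions survive anisotropic data and nonlinear learning.

Ridge regression shares an important constraint with much more flexible methods. Its prediction is unchanged when one orthogonal matrix is applied to all training and test inputs. The same holds for principal component regression and dot-product kernels. It holds in distribution for fully connected networks trained by gradient descent from isotropic initialization [2–4]. Such *rotation-invariant* learners see the inputs only through their Gram matrix. A coarse graining that knows which features matter changes this matrix in a way that no learner in the class can imitate. We therefore ask which schemes help the *best* rotation-invariant learner, and for which tasks.

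Here we answer this question for anisotropic Gaussian features and single-index responses. The main difficulty is that the learner does not know the eigenvectors of the covariance. It learns them only partially from the inputs, so its posterior is an integral over a rotation with of order $N^2$ degrees of freedom. We show that this integral leaves the indices of the $N$ samples asymptotically Gaussian, with an explicit covariance. This gives the optimal risk and reduces the comparison of coarse-graining schemes to linear regression.

Let $z\sim\mathcal N(0,1)$ be the index, for example $z=\beta^{\mathsf T}x$ for Gaussian features $x$. The response $y$ is drawn from a fixed link $p(y\mid z)$ with $I(z;y)<\infty$. This covers every link with finitely many labels and every square-integrable nonlinearity with additive Gaussian noise.

The learner sees a representation $\tilde x$ that is centered, jointly Gaussian with $z$, and independent of $y$ given $z$. We assume that its covariance $\tilde\Sigma$ has fixed distinct nonzero eigenvalues $\tau_1,\dots,\tau_k$, whose eigenspaces we call *bands*. Band $j$ has dimension $P_j$ and explains a fraction $\eta_j$ of the variance of $z$. Thus
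$$
z=\sum_j\sqrt{\eta_j/\tau_j}\;b_j^{\mathsf T}\tilde x+\sqrt{1-\eta}\;\xi,\qquad \eta=\sum_j\eta_j\le1, \tag{1}
$$
where $b_j$ is a unit vector in band $j$ and $\xi$ is independent standard Gaussian noise. We let $N\to\infty$ with $P_j/N\to\gamma_j\in(0,\infty)$ and convergent $\eta_j$. We drop directions of zero variance and write $P=\sum_jP_j$ and $\gamma=\sum_j\gamma_j$.

This class contains the channels $\tilde x\mid x\sim\mathcal N(\Pi x,\omega^2I)$ of Ref. [1] whenever $x$ has such bands and $\Pi$ keeps a fixed fraction of each.

We collect the training inputs in $X\in\mathbb R^{P\times N}$, the indices in $Z$ and the responses in $Y$. The Gram matrix is $K=X^{\mathsf T}X/N$. A rotation-invariant learner is any, possibly randomized, function of $Y$ and the Gram matrix of the training and test inputs. It may know the link and all band parameters. Table I summarizes the notation.

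**Table I.** Key quantities.

| Symbol | Description |
|---|---|
| $\tau_j,\gamma_j,\eta_j$ | Variance, dimension per sample and signal fraction of band $j$ |
| $a(\lambda)$ | Variance of $Z$ along an eigenvector of $K$ with eigenvalue $\lambda$ |
| $R(\sigma^2)$ | Optimal risk for a linear response with noise variance $\sigma^2$ |
| $v$ | Fraction of the variance of $z$ left unresolved |
| $\mathcal I(v),\,C(v)$ | Predictive information and cost of reaching $v$ |

The spectrum of $K$ converges to a law $\mu=\nu+(1-\gamma)_+\delta_0$. Its Stieltjes transform $m(w)=\int d\mu(\lambda)/(\lambda-w)$ solves
$$
w=-\frac1m+\sum_j\frac{\gamma_j\tau_j}{1+\tau_jm}. \tag{2}
$$
The function $m$ extends continuously from the upper half-plane to $\lambda>0$, where $\nu$ has density $\operatorname{Im}m/\pi$ [5]. We define
$$
a(\lambda)=1-\eta+\sum_j\frac{\eta_j}{|1+\tau_jm(\lambda)|^2}\quad(\lambda>0),\qquad a(0)=1-\eta, \tag{3}
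$$
and let $\alpha$ be the law of $a(\lambda)$ under $\mu$. We then set
$$
R(\sigma^2)=\left[\int\frac{d\alpha(a)}{a+\sigma^2}\right]^{-1}-\sigma^2, \tag{4}
$$
$$
C(v)=\frac12\int_v^1\frac{dw}{w+R^{-1}(w)},\qquad R^{-1}(w)=\inf\{\sigma^2>0:R(\sigma^2)>w\}. \tag{5}
$$

These objects depend continuously on the band parameters. The imaginary part of Eq. (2) gives $|1+\tau_jm|^{-1}\le1+\gamma_j^{-1/2}$, so $a$ is bounded by a constant $A$. Away from $w=0$, the function $m$ is a continuous root of a polynomial with nonvanishing leading coefficient. It is therefore locally uniformly Hölder in $w$, and hence jointly continuous in $w$ and the $\gamma_j$ up to the real axis. It follows that $\alpha$ is weakly continuous. This includes $\gamma=1$, where $\mu$ has no atom at zero.

Lemma 1 below shows that $\alpha$ has mean one. Hence $R$ is continuous and nondecreasing, with $\sigma^2/(A+\sigma^2)\le R\le1$. The cost $C$ thus depends continuously on $\alpha$, locally uniformly in $v$, and diverges uniformly as $v\to0$.

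The link enters through an *oracle* that knows the link and observes $z_v=\sqrt{1-v}\,z+\sqrt v\,\xi'$, with $\xi'$ independent standard Gaussian. Its information about the response is $\mathcal I(v)=I(z_v;y)$. The I-MMSE relation [6] gives
$$
-2v\,\mathcal I'(v)=1-\frac{\operatorname{mmse}(z\mid z_v,y)}{v}\in[0,1). \tag{6}
$$
The upper bound is strict because $I(z;y)<\infty$.

**Theorem 1.** *Under the assumptions above:*

*(a) The information in the Gram matrix satisfies*
$$
\lim_{N\to\infty}\frac1NI(Y;K)=\max_{0<v\le1}\{\mathcal I(v)-C(v)\}. \tag{7}
$$

*(b) If the maximizer $v^*$ is unique, the risk of the best rotation-invariant learner converges to that of the oracle observing $z_{v^*}$. This holds for the squared error in predicting any square-integrable $\varphi(y)$, and for any bounded loss with finitely many decisions.*

*(c) For the linear link $y\mid z\sim\mathcal N(z,\sigma^2)$ with $\sigma^2>0$, the maximizer is unique and $v^*=R(\sigma^2)$.*

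We call a point with several maximizers a *first-order transition*. Such points are exceptional. If each response is kept with probability $t$, then $\max_v\{t\mathcal I-C\}$ is convex in $t$. Wherever it is differentiable, all maximizers share the same $\mathcal I$, hence the same $C$, and so coincide. This leaves at most countably many $t$.

In Eq. (7), the task appears only in $\mathcal I$ and the representation only in $R$. The oracle risk is nondecreasing in $v$ for every loss, so comparing representations amounts to comparing $v^*$.

**Theorem 2.** *Consider two representations of the above form, with the same sample size and linear risk curves $R_1,R_2$. Suppose that a link has unique maximizers $v_1^*<v_2^*$. Then there are $w\in(v_1^*,v_2^*)$ and $\sigma^2>0$ such that*
$$
R_1(\sigma^2)\le w<R_2(\sigma^2).
$$
*Consequently, $v_2^*\le v_1^*$ for every link with unique maximizers if and only if $R_2(\sigma^2)\le R_1(\sigma^2)$ for all $\sigma^2>0$.*

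*Proof.* Optimality of the two maximizers gives
$$
C_1(v_1^*)-C_1(v_2^*)<\mathcal I(v_1^*)-\mathcal I(v_2^*)<C_2(v_1^*)-C_2(v_2^*).
$$
By Eq. (5), $R_1^{-1}(w)>R_2^{-1}(w)$ for some $w\in(v_1^*,v_2^*)$. Any $\sigma^2$ strictly between these values works. This also proves the "if" statement. The "only if" statement follows from Theorem 1(c). ∎

We now prove Theorem 1. The first step identifies what the Gram matrix reveals about the indices. Write $K=W\Lambda W^{\mathsf T}$. After randomizing signs and the basis of the null space, $W$ is Haar distributed and independent of $\Lambda$.

**Lemma 1.** *Let $\gamma\ne1$. There are deterministic, bounded, nonnegative diagonal matrices $D$, with $\operatorname{Tr}D=N$ and spectral law tending to $\alpha$, and a standard Gaussian vector $\zeta$ independent of $(W,\Lambda)$, such that*
$$
\|Z-WD^{1/2}\zeta\|^2/N\to0\quad\text{in probability}.
$$

*Proof.* Let $U$ be Haar distributed on $O(P)$, and put $\hat X=UX$ and $S=\hat X\hat X^{\mathsf T}/N$. The matrix $\hat X$ has Gram matrix $K$. The eigenvalue counting measure of $S$, divided by $N$, tends to $\hat\mu=\nu+(\gamma-1)_+\delta_0$. Except with exponentially small probability, all nonzero eigenvalues lie in a compact interval $\mathcal J\subset(0,\infty)$ whose interior contains the support of $\nu$.

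We compute the information in $\hat X$ about all of $U$, which is of order $N^2$. Its derivative in the band dimensions bounds the information about the $k$ vectors $Ub_j$, which is of order $N$. That bound will force their posterior to be Gaussian.

*Step 1: total information.* Up to a constant, the log-density of $\hat X$ is
$$
\ln\mathbf E_U\exp\left[-\tfrac N2\operatorname{Tr}(U\tilde\Sigma^{-1}U^{\mathsf T}S)\right].
$$
It depends only on the eigenvalues $\lambda_i$ of $S$, and changes by $O(N\sum_i|\lambda_i-\lambda_i'|)$ when they move.

Let $\mathcal B_\delta$ be the set of matrices whose nonzero eigenvalues lie in $\mathcal J$ and have empirical law within Wasserstein distance $\delta$ of the normalized $\nu$. This set has probability tending to one, and the log-density varies by $O(\delta N^2)$ on it. Elsewhere the log-density is $O(N^2+\|\hat X\|_F^2)$. The differential entropy is therefore
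$$
h(\hat X)=\ln\operatorname{Vol}\mathcal B_\delta+O(\delta N^2)+o(N^2).
$$

Up to a factor depending only on $P$ and $N$, this volume is the integral of $\prod_{i<l}|\lambda_i-\lambda_l|\prod_i\lambda_i^{(|P-N|-1)/2}$ over the admissible eigenvalues. By the standard Coulomb-gas asymptotics [7, Ch. 5], the logarithm of this integral, divided by $N^2$, tends to $\mathcal E/2$ as $N\to\infty$ and then $\delta\to0$. Here
$$
\mathcal E=\int\Phi\,d\nu+|\gamma-1|\,\Phi(0),\qquad\Phi(w)=\int\ln|\lambda-w|\,d\nu(\lambda).
$$
Let $\mathcal E_0(\gamma)$ be the value for $\tilde\Sigma=I$, in which case $I(U;\hat X)=0$. Since $I(U;\hat X)=h(\hat X)-h(X)$, we obtain
$$
I(U;\hat X)=\frac{N^2}2F+o(N^2),\qquad F=\mathcal E-\sum_j\gamma_j\ln\tau_j-\mathcal E_0(\gamma). \tag{8}
$$

*Step 2: its derivative.* Define
$$
\hat a_j(\lambda)=\frac{\gamma\tau_j}{\lambda|1+\tau_jm(\lambda)|^2}\ \ (\lambda\in\mathcal J),\qquad
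\hat a_j(0)=\frac{\gamma}{(\gamma-1)(1+\tau_jm(0))}\ \ (\gamma>1).
$$
Extend $\hat a_j$ to a continuous function on $[0,\infty)$, bounded above and away from zero.

The normalized trace of $(XX^{\mathsf T}/N-w)^{-1}$ over band $j$ converges to $-1/[w(1+\tau_jm(w))]$ [8]. Stieltjes inversion and rotational symmetry within the band give, for bounded continuous $f$,
$$
\mathbf E\,(Ub_j)^{\mathsf T}f(S)\,Ub_j\to\frac1\gamma\int f\,\hat a_j\,d\hat\mu. \tag{9}
$$

For $\operatorname{Im}w>0$ we have
$$
\int\ln(\lambda-w)\,d\mu=-\ln m-wm-1+\sum_j\gamma_j\ln(1+\tau_jm).
$$
Indeed, the right side is stationary in $m$ by Eq. (2), so both sides have $w$-derivative $-m$, and they agree at infinity. Writing $\partial_j=\partial/\partial\gamma_j$, stationarity also gives
$$
\partial_j\Phi(w)=\ln|1+\tau_jm(w)|+\mathbf 1_{\gamma<1}\ln|w|.
$$
By joint continuity this extends to $\mathcal J$ and to $w=0$. At zero it equals $\ln(1+\tau_jm(0))$ if $\gamma>1$, and $\ln[\tau_j(1-\gamma)]$ if $\gamma<1$.

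For two parameter values, $\int\Phi_1\,d\nu_1-\int\Phi_2\,d\nu_2=\int(\Phi_1-\Phi_2)\,d(\nu_1+\nu_2)$. Hence $\mathcal E$ is continuously differentiable, and in both cases
$$
\partial_j\mathcal E=\int\ln\big(\lambda|1+\tau_jm|^2\big)\,d\nu+|\gamma-1|\,\partial_j\Phi(0).
$$
Substituting the definition of $\hat a_j$ yields
$$
\partial_j\mathcal E-\ln\tau_j+\int\ln\hat a_j\,d\hat\mu=\gamma\ln\gamma+(1-\gamma)\ln|1-\gamma|.
$$
For $\tilde\Sigma=I$, Eq. (9) forces $\hat a=1$ almost everywhere. The right side therefore equals $\mathcal E_0'(\gamma)$, and
$$
\partial_jF=-\int\ln\hat a_j\,d\hat\mu. \tag{10}
$$

*Step 3: Gaussianity.* Let $n=\lfloor\epsilon N\rfloor$ with $\epsilon$ small. Form a $P\times kn$ matrix $B$ from $n$ orthonormal vectors in each band, the first being $b_j$. Let $T^2$ be an independent $kn\times kn$ Wishart matrix with $P$ degrees of freedom, and $T$ its positive square root. By polar decomposition, $E=UBT$ has independent standard Gaussian entries.

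Given $UB$, the components of $\hat X$ along its columns are independent Gaussians. The remaining components follow the same model with each $P_j$ lowered by $n$. Thus
$$
I(E;\hat X)=I(U;\hat X)-I(U;\hat X\mid UB)
$$
is a difference of two values of Eq. (8).

Split $E$ into $n$ groups with one column per band. The groups are independent, so their informations about $\hat X$ sum to at most $I(E;\hat X)$. By symmetry these informations are equal. For the first group $e=(e_1,\dots,e_k)$, Eq. (10) gives
$$
\limsup_{N\to\infty}\frac1NI(e;\hat X)\le-\frac12\sum_j\int\ln\hat a_j\,d\hat\mu+o_\epsilon(1). \tag{11}
$$
Moreover, the inequality $|\sqrt t-1|\le|t-1|$ applied to $T^2/P$ gives
$$
\mathbf E\|e_j/\sqrt P-Ub_j\|^2\le(kn+1)/P=O(\epsilon).
$$

The expected relative entropy of the posterior of $e$ with respect to $\bigotimes_j\mathcal N(0,\hat a_j(S))$ equals
$$
I(e;\hat X)+\frac12\sum_j\mathbf E\Big[\ln\det\hat a_j(S)+e_j^{\mathsf T}\hat a_j(S)^{-1}e_j-\|e_j\|^2\Big].
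$$
The determinants cancel the leading term of Eq. (11). By Eq. (9) with $f=1/\hat a_j$, the last two terms cancel up to $O(\sqrt\epsilon N)+o(N)$. The relative entropy is thus at most $o_\epsilon(1)N+o(N)$.

Talagrand's inequality [9] bounds the squared Wasserstein distance to $\mathcal N(0,\Gamma)$ by $2\|\Gamma\|$ times the relative entropy. Letting $\epsilon\to0$ slowly, we obtain vectors $e_j'$ that are independent $\mathcal N(0,\hat a_j(S))$ given $\hat X$ and satisfy $\mathbf E\|e_j'/\sqrt P-Ub_j\|^2\to0$.

By Eq. (1), $Z=\sum_j\sqrt{\eta_j/\tau_j}\,\hat X^{\mathsf T}Ub_j+\sqrt{1-\eta}\,\xi$. Replacing $Ub_j$ by $e_j'/\sqrt P$ changes $Z$ by $o(\sqrt N)$ in probability. Given $\hat X$, the resulting vector is Gaussian with covariance
$$
(1-\eta)I+\frac NP\sum_j\frac{\eta_j}{\tau_j}K\hat a_j(K)=a(K)+o(1).
$$
This depends on $K$ alone. Replacing the eigenvalues of $K$ by their deterministic limits costs another $o(\sqrt N)$. Finally, $\|Z\|^2/N\to1$ shows that $\alpha$ has mean one, so we may normalize the trace of $D$. ∎

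Lemma 1 turns the problem into inference for a Gaussian process with Haar eigenvectors. We solve it by exchanging nonlinear responses for exact observations of the index.

**Lemma 2.** *Let $Z=WD^{1/2}\zeta$ as in Lemma 1, where now $\epsilon I\le D\le AI$ for some $\epsilon>0$, and let $C$ be built from the limiting spectral law $\alpha$ of $D$. Suppose that the link has finitely many labels, and is smooth, Lipschitz and bounded away from zero. With $\mathcal H(v)=H(y\mid z_v)$,*
$$
H(Y\mid W)/N\to\min_{0<v\le1}\{\mathcal H(v)+C(v)\}.
$$

*Proof.* For $i+l\le N$, let $\mathcal O_{il}$ consist of $W$, the first $i$ responses and the last $l$ entries of $Z$. Let $L_{il}$ be minus the log-density of these observations given $W$, and put $G_N(i/N,l/N)=\mathbf EL_{il}/N$.

Let $\mathcal U$ be the set of unobserved positions, and let $M$ and $V$ be the posterior mean and covariance of $Z_{\mathcal U}$. Define $\hat v_{il}=\operatorname{Tr}V/|\mathcal U|$ and $v_N(i,l)=\mathbf E\hat v_{il}$. By exchangeability, $v_N$ is the expected posterior variance at any one unobserved position $*$. It is therefore nonincreasing in $i$ and $l$.

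The increments of $\mathbf EL_{il}$ are $H(y_*\mid\mathcal O_{il})$ and $h(z_*\mid\mathcal O_{il})$. They are bounded, because $z_*$ has unit variance and contains an $\mathcal N(0,\epsilon)$ summand independent of $\mathcal O_{il}$. Along a subsequence, $G_N\to G$ uniformly on the triangle $t,s\ge0$, $t+s\le1$. We may also assume that $v_N$ converges to a monotone function $v(t,s)$ at its continuity points, which have full measure.

Put $g(v)=\frac12\ln(2\pi ev)$. The first two steps show that
$$
\nabla G=\big(\mathcal H(v),\,g(v)\big)\quad\text{almost everywhere}. \tag{12}
$$
In these steps $|\mathcal U|$ is a positive fraction of $N$.

*Step 1: the posterior of $z_*$ is Gaussian.* Revealing one unobserved entry lowers the expected variance of another by at least $\mathbf E[V_{12}^2/V_{11}]$, as in the pinning argument of Ref. [10]. For each $i$, this decrement exceeds $N^{-1/2}$ for at most $\sqrt N$ values of $l$. Call the other pairs $(i,l)$ *good*. For good pairs, the Cauchy–Schwarz inequality and bounded moments give $\mathbf EV_{12}^2\to0$. Hence $\mathbf E\operatorname{Tr}V^2=o(N^2)$.

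Since $\|Z_{\mathcal U}\|^2/|\mathcal U|\to1$, we always have $\hat v=1-\|M\|^2/|\mathcal U|+o(1)$ in mean. For good pairs, also $M^{\mathsf T}VM=o(N^2)$. Two independent posterior draws of $Z_{\mathcal U}-M$ then have squared norms $|\mathcal U|(\hat v+o(1))$ and inner product $o(N)$, in probability.

The model is invariant under joint rotations of $Z_{\mathcal U}$ and the corresponding rows of $W$. We may therefore replace $z_*$ by $\theta^{\mathsf T}Z_{\mathcal U}$, where $\theta$ is a known, independent, uniform unit vector. The projections of the two centered draws on $\theta$ are asymptotically independent $\mathcal N(0,\hat v)$. The posterior characteristic function of $\theta^{\mathsf T}(Z_{\mathcal U}-M)$ thus has the Gaussian mean and vanishing variance over $\theta$ [11].

So the posterior of $z_*$ approaches $\mathcal N(\theta^{\mathsf T}M,\hat v)$, and $\theta^{\mathsf T}M$ is asymptotically $\mathcal N(0,1-\hat v)$. The posterior variance $\theta^{\mathsf T}V\theta$ also approaches $\hat v$. Because of the $\mathcal N(0,\epsilon)$ summand, the posterior differential entropy is $g(\hat v)+o(1)$ in mean. Likewise $H(y_*\mid\mathcal O_{il})=\mathbf E\,\mathcal H(\min\{\hat v,1\})+o(1)$.

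*Step 2: $\hat v$ concentrates.* Changing one response changes $L_{il}$ by $O(1)$. The Efron–Stein inequality then gives $\operatorname{Var}(L_{il}\mid W,\zeta)=O(N)$.

The gradient of $L_{il}$ in the exactly observed entries is a subvector of $\mathbf E[WD^{-1}W^{\mathsf T}Z\mid\mathcal O_{il}]$. Its gradient in $W$ has norm at most $\mathbf E[\|Z\|^2\mid\mathcal O_{il}]/\epsilon$. Since the link is Lipschitz, $\mathbf E[L_{il}\mid W,\zeta]$ has mean squared gradient $O(N)$ in $\zeta$ and $O(N^2)$ in $W$. We may take $W\in SO(N)$, whose Poincaré constant is $O(1/N)$. Together with the Gaussian Poincaré inequality, this gives $\operatorname{Var}L_{il}=O(N)$.

Now write $L_{i,l+\delta N}-L_{il}$ as the sum of its increments. These have bounded second moments, because the posterior densities are bounded and $z_*$ has Gaussian tails. The martingale part thus has variance $O(N)$. By Step 1, the average of $g(\hat v_{il'})$ over $l\le l'<l+\delta N$ is within $o(1)$ of a constant, in probability.

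Posterior means form a martingale, so $\hat v=1-\|M\|^2/|\mathcal U|+o(1)$ also gives
$$
\mathbf E|\hat v_{il}-\hat v_{il'}|\le2\sqrt{v_N(i,l)-v_N(i,l')}+O(\delta)+o(1).
$$
At a continuity point of $v$, the right side vanishes as $N\to\infty$ and then $\delta\to0$. Hence $\hat v\to v(t,s)$ in probability. Bounded convergence of the increments proves Eq. (12).

*Step 3: the edge $t=0$.* Here all observations are linear. The total posterior variance is
$$
\operatorname{Tr}\big[D-DQ^{\mathsf T}(QDQ^{\mathsf T})^{-1}QD\big],
$$
where $Q$ consists of $sN$ rows of $W$. Only the row space of $Q$ matters, so we may take $Q$ Gaussian. This trace is then $N$ times the bias of ridgeless regression with covariance $D$ and an isotropic unit signal. That bias converges to $\sigma^2s$, where $\sigma^2$ solves $s=\int a\,d\alpha/(a+\sigma^2)$ [12]. Therefore
$$
v_N(0,sN)\to v_0(s)=\frac{\sigma^2s}{1-s}=R(\sigma^2).
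$$
This function is continuous and nonincreasing, with $v_0(0^+)=1$. Steps 1 and 2 apply along the edge and give $\partial_sG(0,s)=g(v_0(s))$.

For $w<1$, the inequality $v_0(s)>w$ is equivalent to $s<w/(w+R^{-1}(w))$. Hence
$$
\max_s\{G(0,s)-s\,g(v)\}=\frac12\int_0^1\ln_+\frac{v_0(s)}v\,ds=C(v). \tag{13}
$$
A response is less informative than its exact index, so $v(t,s)\ge v_0(t+s)$. All values of $v$ thus lie in the closure of the range of $v_0$.

*Step 4: concavity selects the solution.* Put $p=g(v)$ and $f=\mathcal H\circ g^{-1}$, which is continuously differentiable by Eq. (6). Then $\nabla G=(f(p),p)$. The function $p$ is monotone in each variable, so it has bounded variation.

Vol'pert's chain rule [13, Sec. 3.10] states that $\nabla f(p)=\bar f\,\nabla p$ as measures, where $\bar f$ is the average of $f'$ between the one-sided limits of $p$. Symmetry of the distributional Hessian gives $\partial_tp=\bar f\,\partial_sp$. Therefore
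$$
\nabla^2G=\begin{pmatrix}\bar f^{\,2}&\bar f\\ \bar f&1\end{pmatrix}\partial_sp\preceq0,
$$
and $G$ is concave.

For each $v$, let $C^*(v)$ be the maximum of $G-t\mathcal H(v)-s\,g(v)$ over the triangle. Fix $s_0\in(0,1)$ and approach $(0,s_0)$ through points where Eq. (12) holds. A limit of their gradients is a supergradient at $(0,s_0)$ of the form $(\mathcal H(\bar v),g(\bar v))$. Since $G(0,\cdot)$ is differentiable, $\bar v=v_0(s_0)$. The maximum defining $C^*(\bar v)$ is thus attained on the edge. By Eq. (13) and continuity, $C^*=C$ on the closure of the range of $v_0$.

A concave function is the infimum of its tangent planes, so
$$
G(t,s)=\min_v\{t\mathcal H(v)+s\,g(v)+C(v)\},
$$
with $v$ in that closure. Set $(t,s)=(1,0)$. Below that range, $C'=-1/(2v)$ and $\mathcal H+C$ is nonincreasing by Eq. (6). We may therefore minimize over all of $(0,1]$. The result does not depend on the subsequence. ∎

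*Proof of Theorem 1.* (a) First let $\gamma\ne1$ and let the labels be finite. Suppose that two response vectors can be coupled to disagree in an expected fraction $\delta$ of positions. By Fano's inequality, their entropies conditional on $(W,\Lambda)$ differ by $o_\delta(1)N$.

We use this three times:

1. Approximate the link, in $L^1$ of the Gaussian measure, by one that is smooth, Lipschitz and bounded away from zero. This also changes $\mathcal H$ uniformly little.
2. Replace $Z$ by $WD^{1/2}\zeta$, using Lemma 1.
3. Replace $D$ by $(1-\epsilon)D+\epsilon I$.

Lemma 2 and the continuity of $C$ in $\alpha$ now give $H(Y\mid K)/N\to\min_v\{\mathcal H+C\}$. Since $H(Y)=NH(y)$, this is Eq. (7).

Appending a signal-free feature to a band adds independent noise to $K$, and cannot increase $I(Y;K)$. The case $\gamma=1$ follows by squeezing between nearby values of $\gamma_1$. For a general response, replacing $y$ by a finite quantization $[y]$ changes both sides of Eq. (7) by at most $I(z;y)-I(z;[y])$. This can be made arbitrarily small.

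(b) Let $\bar y$ be a binary randomized function of $y$, and put $\bar{\mathcal I}(v)=I(z_v;\bar y)$. Let $\iota_N$ be the information about the test value of $\bar y$ contained in the training responses and the Gram matrix of all $N+1$ inputs.

Part (a) also applies when fixed fractions of the samples report $y$, $\bar y$ or nothing. Indeed, choosing the type at random defines a single link. Fixing the counts changes $O(\sqrt N)$ responses, each worth at most $I(z;y)$.

Add $\delta N$ inputs and reveal their values of $\bar y$ one at a time. The responses are independent, so each step increases the information between the responses and the enlarged Gram matrix by at least $\iota_N$. Let $C_\delta$ be the cost for the ratios $\gamma_j/(1+\delta)$. Then
$$
\limsup\iota_N\le\frac{\max\{\mathcal I+\delta\bar{\mathcal I}-(1+\delta)C_\delta\}-\max\{\mathcal I-(1+\delta)C_\delta\}}{\delta}\le\bar{\mathcal I}(v_+),
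$$
where $v_+$ attains the first maximum.

Conversely, keep the $N+1$ inputs and only $(1-\delta)N$ responses, and reveal $\bar y$ at $\delta N$ other positions. Each step adds at most $\iota_N$. Hence
$$
\liminf\iota_N\ge\frac{\max\{(1-\delta)\mathcal I+\delta\bar{\mathcal I}-C\}-\max\{(1-\delta)\mathcal I-C\}}{\delta}\ge\bar{\mathcal I}(v_-),
$$
where $v_-$ attains the second maximum. Uniqueness implies $v_\pm\to v^*$ as $\delta\to0$. Thus $\iota_N\to\bar{\mathcal I}(v^*)$.

For $|\varphi|\le1$ and $0\le\vartheta\le1$, take $\bar y=\pm1$ with conditional mean $\vartheta\varphi(y)$. If $\hat\varphi$ is the posterior mean of $\varphi(y)$, the conditional entropy of $\bar y$ is
$$
\ln2-\sum_{r\ge1}\frac{\vartheta^{2r}\,\mathbf E\hat\varphi^{2r}}{2r(2r-1)}.
$$
Every even moment of $\hat\varphi$ therefore converges to its oracle value. The second moment gives the squared error, and truncation extends this to square-integrable $\varphi$.

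For a bounded loss with finitely many decisions, let $\varphi$ range over small linear combinations of a constant and the losses of those decisions. All joint moments of the posterior expected losses then converge, and so does the mean of their minimum.

(c) Here $\mathcal I(v)=\frac12\ln[(1+\sigma^2)/(v+\sigma^2)]$. The derivative of $\mathcal I-C$ has the sign of $\sigma^2-R^{-1}(v)$. It is positive below $R(\sigma^2)$ and negative above. ∎

For the linear link and $\gamma\neq1$, the optimum is attained by Gaussian process regression with kernel matrix $a(K)$, where $K$ includes the test input. Indeed, the leave-one-out residual of this rule is
$$
\frac{[(a(K)+\sigma^2I)^{-1}Y]_i}{[(a(K)+\sigma^2I)^{-1}]_{ii}}.
$$
The denominators concentrate because $W$ is Haar distributed. By Lemma 1, the mean squared residual tends to $R(\sigma^2)+\sigma^2$. Thus no rotation-invariant learner, including a fully connected network of any depth, asymptotically beats this spectral filter.

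We now return to the setting of Ref. [1], where the comparison is fully explicit. Let the raw features be isotropic with dimension $\gamma_0N$, and let $z=\beta^{\mathsf T}x$. A noiseless projection keeps a fraction $q$ of the dimensions and a fraction $\eta>0$ of the signal.

**Corollary.** *Take any link with $I(z;y)<\infty$ for which both the raw and the coarse-grained problems have unique maximizers. Let $u=1-v^*$ be the accuracy reached on the raw features.*

*(a) If $q\ge\eta^2$, coarse graining does not decrease $v^*$.*

*(b) If $q<\eta^2$, it strictly decreases $v^*$ when $0<u<u_c$ and strictly increases it when $u>u_c$, where*
$$
u_c=\frac{\eta^2-q}{\eta-q}. \tag{14}
$$

*Proof.* There is one band, with $\tau=1$ and $\gamma=q\gamma_0$. Equation (2) is quadratic in $m$ and gives $|1+m|^2=\gamma/\lambda$ on the support of $\nu$. Hence $a=1-\eta+\eta\lambda/\gamma$.

Equation (4) then says that $m=\eta/[\gamma(R+\sigma^2)]$ at the point $-\gamma(1-\eta+\sigma^2)/\eta$. Substituting into Eq. (2) yields
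$$
q\gamma_0(1-R)(R+\sigma^2)=\eta\,(\eta-1+R). \tag{15}
$$
With $r=1-w$, it follows that
$$
w+R^{-1}(w)=\max\left\{w,\ \frac{\eta(\eta-r)}{q\gamma_0r}\right\}.
$$
Below the range of $R$, this identity holds because $q\gamma_0r(1-r)-\eta(\eta-r)$ is concave in $r$, vanishes at $r=1-R(0^+)$ and is nonnegative at $r=1$.

The raw features correspond to $q=\eta=1$. We must therefore compare $\eta(\eta-r)/q$ with $1-r$. The former never exceeds the latter if $q\ge\eta^2$. If $q<\eta^2$, it is larger for $r<u_c$ and smaller for $r>u_c$. Theorem 2 gives all the weak inequalities.

For strictness, note that the raw maximizer is interior when $u>0$. Stationarity and Eq. (6) give $R^{-1}(v^*)>0$ for the raw problem. If $u\ne u_c$, the two costs then have different derivatives at $v^*$, so it cannot maximize both problems. ∎

Equation (15) is the optimally tuned ridge risk of Ref. [1], with signal-to-noise ratio $1/\sigma^2$. The corollary shows that the qualitative findings of that work hold for every link it covers. The random-pass scheme has $\eta=q$ and the low-pass scheme has $\eta<q$, so neither ever helps. The high-pass scheme with uniformly distributed coefficients has $\eta=1-(1-q)^3$, so $u_c\to1$ as $q\to1$. Away from transitions, a mild high-pass step therefore helps whenever the raw features allow any learning at all.

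The corollary also says which features to discard. Suppose that we delete a small fraction of features, each carrying $\rho<1$ times the average signal. As this fraction vanishes, Eq. (14) tends to $(1-2\rho)/(1-\rho)$. The break-even signal is thus
$$
\rho_c=\frac{1-u}{2-u}\le\frac12,
$$
whatever the link.

In this work, we obtained the optimal risk of rotation-invariant learning for anisotropic Gaussian features and a nonlinear single-index response. The result has a simple reading in the language of the renormalization group. Whenever $v^*<1$, stationarity in Eq. (7) takes the form
$$
v^*=R(\sigma_{\rm eff}^2),\qquad\frac1{\sigma_{\rm eff}^2}=\frac1{\operatorname{mmse}(z\mid z_{v^*},y)}-\frac1{v^*}.
$$
The details of the link are absorbed into one renormalized noise level, and the linear model represents the whole class. There is no conflict with the data processing inequality. Coarse graining reduces the information in each input, but it can increase the information in the Gram matrix, which is all that these learners use.

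Our results build on several lines of work. Rotation invariance has long been used to prove lower bounds on learning [2,3,14], and Ref. [4] emphasizes its consequence that only the Gram matrix matters. Exact optimal risks are known for isotropic linear regression [15] and for generalized linear models with independent features [16]. For anisotropic features, Refs. [12,17] compute the risk of ridge-type estimators, and Ref. [8] gives the eigenvector overlaps behind Eq. (3). Those overlaps fix second moments. Lemma 1 supplies the Gaussianity needed to bound every rotation-invariant learner.

Lemma 2 is a form of Kabashima's replica prediction for rotationally invariant designs [18], which Ref. [19] proves for designs with a Gaussian factor. Our derivation uses random projections of the posterior in the manner of Reeves and Pfister [20]. Its last step follows the convex selection idea of Chen, Mourrat and Xia [21]. The proposal that high-dimensional inference problems combine through their responses to Gaussian noise appears in Ref. [22].

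Our analysis assumes Gaussian data, a single index and finitely many bands of extensive size. It concerns the best rotation-invariant learner, which need not be computationally efficient, and a particular algorithm may rank two schemes differently. Natural next steps are continuous or power-law spectra and responses that depend on several indices. It would also be interesting to treat nonlinear coarse graining such as quantization, whose output can reveal the coordinate axes even to a rotation-invariant learner.

---

[1] A. Nguyen, D. J. Schwab, and V. Ngampruetikorn, Data coarse graining can improve model performance, arXiv:2509.14498 (2025).

[2] A. Y. Ng, Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance, ICML (2004).

[3] Z. Li, Y. Zhang, and S. Arora, Why are convolutional nets more sample-efficient than fully-connected nets?, ICLR (2021).

[4] N. Wadia, D. Duckworth, S. Schoenholz, E. Dyer, and J. Sohl-Dickstein, Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization, ICML (2021).

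[5] J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. **54**, 295 (1995).

[6] D. Guo, S. Shamai, and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).

[7] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000).

[8] O. Ledoit and S. Péché, Probab. Theory Relat. Fields **151**, 233 (2011).

[9] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[10] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, SODA (2012).

[11] P. Diaconis and D. Freedman, Ann. Stat. **12**, 793 (1984).

[12] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, Ann. Stat. **50**, 949 (2022).

[13] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford, 2000).

[14] A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett, Hard labels sampled from sparse targets mislead rotation invariant algorithms, arXiv:2603.20967 (2026).

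[15] L. H. Dicker, Bernoulli **22**, 1 (2016).

[16] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[17] D. Wu and J. Xu, On the optimal weighted $\ell_2$ regularization in overparameterized linear regression, NeurIPS (2020).

[18] Y. Kabashima, J. Phys.: Conf. Ser. **95**, 012001 (2008).

[19] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová, Phase retrieval in high dimensions: Statistical and computational phase transitions, NeurIPS (2020).

[20] G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019).

[21] H.-B. Chen, J.-C. Mourrat, and J. Xia, Ann. Henri Lebesgue **5**, 1161 (2022).

[22] G. Reeves, Additivity of information in multilayer networks via additive Gaussian noise transforms, Allerton (2017).
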